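\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\rank}{rank}

\title{Facial dimensions of convex sets\\ and the Hurwitz problem on sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The dimensions of the faces of a convex set can be prescribed freely, but they restrict how small the set of extreme points can be. We show that these restrictions are governed by Hurwitz's formulas for products of sums of squares. For closed convex sets whose faces have dimensions $0$, $k$ and $n$, where $2\le k<n$, we express the least Hausdorff dimension of the set of extreme points, to within one, in terms of the sizes of such formulas. The lower bound needs no regularity assumptions, and it is attained by compact sets for several infinite families of pairs $(k,n)$. We also show that a real formula of any given size exists if and only if there is a compact convex set for which the facial dimensions, and the Hausdorff dimensions of the unions of equidimensional faces, take certain explicit values. Hence the problem of describing these Hausdorff dimensions, which goes back to Roshchina, Sang and Yost, contains the whole real Hurwitz problem.
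\end{abstract}

\section{Introduction}

The real positive semidefinite $3\times3$ matrices with trace one form a five-dimensional convex set. Its proper faces are points and disks, and although its boundary is four-dimensional, its extreme points form only a surface. The same happens over the complex numbers, the quaternions and the octonions. For $r=1,2,4,8$ we obtain a compact convex set of dimension $3r+2$, whose proper faces have dimensions $0$ and $r+1$, and whose extreme points form a set of dimension $2r$. We will see that these dimensions alone force $r$ to be $1$, $2$, $4$ or $8$, however irregular the convex set is allowed to be. This is a special case of a general correspondence between convex sets and identities for sums of squares.

A \emph{face} of a closed convex set $C\subset\R^n$ is a nonempty convex subset that contains every segment of $C$ whose relative interior it meets. A face is \emph{exposed} if it is cut out by a supporting hyperplane. We use \cite{Rockafellar,Schneider} for the basic theory. All closed convex sets whose faces we study are assumed to contain no lines, so they have extreme points. The \emph{pattern} of $C$ is the increasing list of the positive dimensions of its faces, including $C$ itself. We write $U_d(C)$ for the union of the $d$-dimensional faces, so that $U_0(C)=\ext C$. Hausdorff measure and dimension are denoted by $\Ha^d$ and $\dim_H$.

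Roshchina, Sang and Yost \cite{RSY} proved that every pattern is realised by a compact convex set. They also proposed the study of the numbers $\dim_HU_d(C)$, and gave fractal examples, one of which they compared with the $3\times3$ matrices above. Roshchina and Tun\c{c}el \cite[Section~4.3]{RT} turned this into two questions. Given the pattern, what are the best bounds on these numbers, and which lists of numbers actually occur? The first patterns for which there is something to decide are those of the form $(k,n)$, and the difficulty is to find the least value of $\dim_H\ext C$.

Our answer involves a problem posed by Hurwitz in 1898. A triple $[r,s,m]$ is called \emph{admissible} if there is an identity
$$
(x_1^2+\dots+x_r^2)(y_1^2+\dots+y_s^2)=z_1^2+\dots+z_m^2
$$
in which the $z_i$ are real bilinear forms in $x$ and $y$. Equivalently, there is a bilinear map $\R^r\times\R^s\to\R^m$, written $(x,y)\mapsto xy$, with $\|xy\|=\|x\|\,\|y\|$. Triples with $rs=0$ are admissible, and all other admissible triples have $m\ge\max(r,s)$. Admissibility is symmetric in $r$ and $s$, and is preserved when $r$ or $s$ decreases or $m$ increases. By the Hurwitz--Radon theorem, $[r,m,m]$ is admissible if and only if $r\le\rho(m)$, where
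$$
\rho\bigl(2^{4\alpha+\beta}(2\gamma+1)\bigr)=8\alpha+2^\beta,\qquad 0\le\beta\le3 .
$$
The description of all admissible triples is an open problem; see \cite{Shapiro}. We put
$$
a(r,l):=\max\{s\in\{0,\dots,l\}\,|\,[r,s,l-s]\text{ is admissible}\}.
$$

We show that for $2\le k<n$ the extreme points of a closed convex set with pattern $(k,n)$ have dimension at least $n-2-a(k-1,n-k-1)$, and that some such set exceeds this bound by at most one. For example, the bound equals $n-2$ when $n\le2k$. For $k=2$ it equals $\lceil(n-1)/2\rceil$, which is the exact value for the real $3\times3$ matrices. For larger $k$ it depends on the binary expansions of $k$ and $n$. As for the second question, we show that a full answer, even for compact sets with patterns of length at most four, would determine all admissible triples.

Measures of skeletons of convex bodies were studied by Larman, Burton and others (see \cite{Burton,Larman}). Ma and Sun \cite{MaSun} recently used Hausdorff measures to restrict the patterns of a body and its polar when both are facially exposed. The closest precedents for our results that we know of concern smooth or algebraic objects. They are Zak's classification of the Severi varieties \cite{Zak}, the Clifford modules that Landsberg attached to secant defective varieties \cite{Landsberg}, the study of multiple focal loci in \cite{MT}, and Ferus's Hurwitz--Radon bound for totally geodesic foliations \cite{Ferus}. Kummer \cite{Kummer} used sums of squares to bound the size of a matrix description of the ball. Our examples are built from the real Siegel domains of Vinberg \cite{Vinberg}, whose homogeneous cones of rank three correspond to Hurwitz's formulas. The main work here is the converse step, in which a formula is recovered from the dimensions of an arbitrary convex set.

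\section{Main Results}

We begin with the bounds for patterns of length two.

\begin{theorem}\label{thm:bounds}
Let $2\le k<n$, and put
$$
a=a(k-1,n-k-1),\qquad a'=a(k-1,n-k),\qquad b=a(k,n-k).
$$
\begin{enumerate}
\item[(i)] Every closed convex set $C$ with pattern $(k,n)$ has $\Ha^{n-2-a}(\ext C)>0$.
\item[(ii)] There is a closed convex set $C$ with pattern $(k,n)$ and $\dim_H\ext C=n-1-a'$. Here $a\le a'\le a+1$.
\item[(iii)] There is a compact convex set $K$ with pattern $(k,n)$ and $\dim_H\ext K=n-1-b$. Here $\lceil a/2\rceil\le b\le a+1$.
\end{enumerate}
\end{theorem}

If a small part of the boundary may be covered by faces of other dimensions, the correspondence becomes exact.

\begin{theorem}\label{thm:equivalence}
Let $1\le r\le s\le m$ and $n=r+s+m+2$. The following are equivalent.
\begin{enumerate}
\item[(a)] The triple $[r,s,m]$ is admissible.
\item[(b)] There is a compact convex set whose set of facial dimensions is $\{0,r+1,s+1,m+1,n\}$, and for which
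\begin{align*}
\dim_HU_0&=r+m, & \dim_HU_{m+1}&=r+m+1\quad\text{if }r<m,\\
\dim_HU_{r+1}&=n-1, & \dim_HU_{s+1}&=s+1\quad\text{if }r<s<m.
\end{align*}
\item[(c)] There is an $n$-dimensional compact convex set without faces of dimensions $1,\dots,r$, such that $\dim_HU_0<r+m+1$ and $\dim_HU_d<n-1$ for $r+1<d<n$.
\end{enumerate}
\end{theorem}

Both results rest on the following obstruction, which is not limited to short patterns.

\begin{theorem}\label{thm:obstruction}
Let $0\le j<k$, $s\ge1$ and $m\ge0$ be integers, and let $n=k+s+m+1$. Let $C\subset\R^n$ be an $n$-dimensional closed convex set that contains no lines and has no faces of dimension strictly between $j$ and $k$. If
$$
\Ha^{k+m}(U_d(C))=0\ \text{ for }d\le j,\qquad \Ha^{n-1}(U_d(C))=0\ \text{ for }k<d<n,
$$
then $[k-j-1,s,m]$ is admissible.
\end{theorem}

The proofs need several lemmas. By a \emph{pencil} we mean an affine map with values in the space $\Sym^q$ of real symmetric $q\times q$ matrices. The plan is to show that some $k$-dimensional face of $C$ carries a pencil of size $q=n-1-k$ that is positive definite inside the face and has small rank on its boundary. The first lemma extracts a formula from such a pencil.

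\begin{lemma}\label{lem:formula}
Let $D\subset\R^k$ be a convex body, and let $M:\R^k\to\Sym^q$ be a pencil that is positive definite on $\inte D$. Let $V$ be a nonempty relatively open subset of $\partial D$, each point of which lies in a face of $D$ of dimension at most $j<k$. If $\rank M\le m<q$ on $V$, then $[k-j-1,q-m,m]$ is admissible.
\end{lemma}

\begin{proof}
Let $m'\le m$ be the largest rank of $M$ on $V$, and place the origin at a point of $V$ where it is attained. Fix $w\in\inte D$. After a congruence we have
$$
M(v)=\begin{pmatrix}I_{m'}+M_{11}(v)&M_{12}(v)\\ M_{12}(v)^T&M_{22}(v)\end{pmatrix},\qquad M_{22}(w)=I_{q-m'},
$$
with linear maps $M_{11},M_{12},M_{22}$. The hyperplane $H=\{v\,|\,\tr M_{22}(v)=0\}$ does not contain $w$. For small $v\in H$ let $g(v)=\min\{t\,|\,v+tw\in D\}$. This function is convex, hence Lipschitz near $0$, and $g(0)=0$. The point $v'=v+g(v)w$ lies in $V$, so $\rank M(v')\le m'$ and the Schur complement of the upper left block vanishes:
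\begin{equation}\label{eq:schur}
M_{22}(v)+g(v)I=M_{12}(v')^T\bigl(I+M_{11}(v')\bigr)^{-1}M_{12}(v').
\end{equation}
The right hand side is $O(\|v\|^2)$. Taking traces gives $g(v)=O(\|v\|^2)$, and it follows that the linear map $M_{22}$ vanishes on $H$. Now \eqref{eq:schur} reads $g(v)I=M_{12}(v)^TM_{12}(v)+O(\|v\|^3)$. By homogeneity,
\begin{equation}\label{eq:normed}
M_{12}(v)^TM_{12}(v)=\gamma(v)I\qquad\forall v\in H,
\end{equation}
where $\gamma$ is a positive semidefinite quadratic form on $H$.

If $\gamma(v)=0$, then $M_{12}(v)=0$, and \eqref{eq:schur} gives $g(v)=O(g(v)^2)$. For small $v$ this forces $g(v)=0$. Thus a neighbourhood of $0$ in $\ker\gamma$ lies in $D$, and hence in every face containing $0$. Therefore $\dim\ker\gamma\le j$, and $\gamma$ is positive definite on a subspace of dimension $k-1-j$. By \eqref{eq:normed}, the map $(v,y)\mapsto M_{12}(v)y$ shows that $[k-j-1,q-m',m']$ is admissible. Since $m'\le m$, the claim follows.
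\end{proof}

For a smooth family of faces the pencil would come from second derivatives. We have no smoothness, and we work with volumes instead. Denote Lebesgue measure by $|\cdot|$. For a finite convex function $u$ on an open convex subset of $\R^q$, the formula $\MA(u)(\omega)=|\partial u(\omega)|$ defines a locally finite Borel measure, the Monge--Amp\`ere measure. We use three standard facts (see \cite[Chapter~2]{Figalli} and \cite[Section~4]{CLM}).
\begin{enumerate}
\item[(M1)] If $u$ is $C^2$, then $\MA(u)$ has density $\det\nabla^2u$.
\item[(M2)] If $u^\nu\to u$ pointwise, then $\int\phi\,d\MA(u^\nu)\to\int\phi\,d\MA(u)$ for all continuous $\phi$ with compact support in the domain.
\item[(M3)] For finite convex functions $u_i$ on $\R^q$, the measure $\MA(\sum\lambda_iu_i)$ is a homogeneous polynomial of degree $q$ in the variables $\lambda_i\ge0$, and its coefficients are nonnegative measures.
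\end{enumerate}
Lebesgue measure was disintegrated along the faces of a convex function by Caravenna and Daneri \cite{CD}, and polynomial formulas related to Lemma~\ref{lem:polynomial} below appear in \cite[Appendix~A]{Variational}. We prove everything that we need from (M1)--(M3).

Let $k,q\ge1$, and let $K\subset\R^n=\R^k\times\R^q\times\R$ be a convex body. We use coordinates $(x,y,z)$, put $\pi(x,y,z)=x$, and assume that $0\in\inte\pi(K)$. For $x\in\pi(K)$ and $p\in\R^q$ let
$$
u_x(p):=\max\{\langle p,y\rangle-z\,|\,(x,y,z)\in K\},\qquad \mu:=\MA(u_0).
$$
The function $u_x(p)$ is convex in $p$ and concave in $x$. The set $\partial u_x(p)$ consists of the $y$-components of the maximisers, so the measures $\MA(u_x)$ are finite.

Let $\mathcal D$ be the countable family of polytopes $D\subset\pi(K)$ with rational vertices and $0\in\inte D$. For $D\in\mathcal D$, let $A_D$ be the Borel set of all $p$ such that $u_0$ is differentiable at $p$ and $x\mapsto u_x(p)$ is affine on $D$. Let $A$ be the union of the sets $A_D$.

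For $p\in A$, let $\alpha_p$ be the affine function that agrees with $x\mapsto u_x(p)$ near $0$. By concavity, $\langle p,y\rangle-z\le\alpha_p(x)$ on $K$, and equality defines an exposed face $F_p$. Its projection
$$
D_p:=\pi(F_p)=\{x\in\pi(K)\,|\,u_x(p)=\alpha_p(x)\}
$$
contains $0$ in its interior, and $p\in A_D$ if and only if $D\subset D_p$. The fibre of $F_p$ over the interior point $0$ is a singleton, so $\pi$ is injective on $F_p$. Hence there are affine maps $Y_p$ and $Z_p$ such that
\begin{equation}\label{eq:face}
F_p=\{(x,Y_p(x),Z_p(x))\,|\,x\in D_p\},\qquad \partial u_x(p)=\{Y_p(x)\}\quad\forall x\in D_p.
\end{equation}
The gradient of a convex function is continuous on the set where it exists, so $Y_p$ and $Z_p$ depend continuously on $p$ in each $A_D$.

\begin{lemma}\label{lem:polynomial}
There is a Borel family $(P_p)_{p\in A}$ of polynomials on $\R^k$ of degree at most $q$, with $P_p(0)=1$, such that
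\begin{equation}\label{eq:density}
|\{Y_p(x)\,|\,p\in\omega\}|=\MA(u_x)(\omega)=\int_\omega P_p(x)\,d\mu(p)
\end{equation}
whenever $x\in D\in\mathcal D$ and $\omega\subset A_D$ is Borel. The same holds whenever $\omega\subset A$ is Borel and $x\in\inte D_p$ for all $p\in\omega$.
\end{lemma}

\begin{proof}
Fix $D$ and $\omega\subset A_D$. If $x=\sum\lambda_ix_i$ is a convex combination of points of $D$, then by \eqref{eq:face} the functions $u_x$ and $\sum\lambda_iu_{x_i}$ have the same subdifferentials on $\omega$. By (M3), the function $x\mapsto\MA(u_x)(\omega)$ is a polynomial of degree at most $q$ on each $k$-simplex in $D$, and hence on $D$. Its coefficients are fixed linear combinations of finitely many of its values, so they are finite signed measures in $\omega$.

Take a simplex in $D$ with $0$ in its interior. In barycentric coordinates the polynomial has nonnegative coefficients, so it vanishes identically if $\mu(\omega)=0$. The Radon--Nikodym theorem now gives $P_p$ on $A_D$. The families obtained from $D$ and $D'$ agree almost everywhere on $A_D\cap A_{D'}$, because $D\cap D'$ has interior points. They can therefore be combined into one family. The last assertion follows by countable additivity.
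\end{proof}

To identify the polynomials $P_p$ we will magnify $K$ near a suitable face. The next lemma selects the magnification. Its proof uses a version of the Macbeath regions that appear in the cap covering argument of Ewald, Larman and Rogers \cite{ELR}. We write $B$ for the open unit ball of $\R^q$.

\begin{lemma}\label{lem:selection}
Let $f:\R^q\to\R\cup\{+\infty\}$ be a closed convex function with bounded domain $\Omega$, and let $T\subset\inte\Omega$ be compact with $|T|>0$. Suppose that $f$ is differentiable at each $t\in T$, and that its tangent affine function $\ell_t$ agrees with $f$ only at $t$. Then there is $c>0$ with the following property. For every $\eps>0$ there are $t\in T$, $h>0$ and an invertible linear map $J$ such that
$$
\tilde f(y):=h^{-1}(f-\ell_t)(t+Jy),\qquad \tilde T:=J^{-1}(T-t),\qquad G:=\{\tilde f\le1\}
$$
satisfy
$$
G\subset\bar B,\qquad |G\setminus\tilde T|\le\eps,\qquad \bigl|\{y\in\tilde T\,|\,\|\nabla\tilde f(y)\|\le\tfrac12\}\bigr|\ge c .
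$$
\end{lemma}

\begin{proof}
For $t\in T$ and $y\in\inte\Omega$ consider the convex bodies
$$
S_h(t)=\{f-\ell_t\le h\},\qquad N_h(y)=\{v\,|\,f(y+v)+f(y-v)-2f(y)\le2h\}.
$$
In the definition of $N_h(y)$ we may replace $f$ by the nonnegative function $f-\ell_t$. This gives
\begin{align}
y\pm v\in S_h(t)&\ \Longrightarrow\ v\in N_h(y),\label{eq:N1}\\
y\in S_h(t)&\ \Longrightarrow\ y+N_h(y)\subset S_{4h}(t)\subset t+4(S_h(t)-t).\label{eq:N2}
\end{align}

We first show that $T$ almost fills most of the sets $S_h(t)$. For $0<\eta<1$ let $S_h^\eta(t)=t+(1-\eta)(S_h(t)-t)$. If $y\in S^\eta_h(t)$, then $y\pm\eta(t-y)\in S_h(t)$. Hence $t\in y+\eta^{-1}N_h(y)$ by \eqref{eq:N1}, while $|S_h(t)|\ge4^{-q}|N_h(y)|$ by \eqref{eq:N2}. So for every $y$,
$$
\int_{\{t\in T\,|\,y\in S^\eta_h(t)\}}\frac{dt}{|S_h(t)|}\le(4/\eta)^q .
$$
Let $T_h$ be the union of the sets $S_h(t)$, $t\in T$. Since $\ell_t$ is continuous in $t\in T$ and touches $f$ only at $t$, the sets $T_h$ are compact and decrease to $T$ as $h\downarrow0$. By Fubini's theorem,
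$$
\int_T\frac{|S_h(t)\setminus T|}{|S_h(t)|}\,dt\le q\eta|T|+(4/\eta)^q|T_h\setminus T| .
$$
As $\eta$ is arbitrary, the left hand side tends to $0$ with $h$. We fix $h$ so that the set
$$
T'=\{t\in T\,|\ |S_h(t)\setminus T|\le\eps|S_h(t)|/|B|\}
$$
has measure at least $|T|/2$, and we drop the index $h$.

Next we find many points of $T'$ with nearly the same gradient. Let $g(t)$ be the centroid of $S(t)$, let $\Delta(t)=S(t)-S(t)$, and put $\kappa=1/(2q+2)$. Minkowski's inclusion $g(t)-S(t)\subset q(S(t)-g(t))$ gives $g(t)+2\kappa\Delta(t)\subset S(t)$. Thus for $y\in S^*(t):=g(t)+\kappa\Delta(t)$ we have, using \eqref{eq:N1} and \eqref{eq:N2},
\begin{equation}\label{eq:compare}
y+\kappa\Delta(t)\subset S(t),\qquad \kappa\Delta(t)\subset N(y)\subset2\Delta(t).
\end{equation}
By Fubini's theorem there is $y\in\inte\Omega$ for which $R=\{t\in T'\,|\,y\in S^*(t)\}$ satisfies
$$
\int_R\frac{dt}{|S^*(t)|}\ge\frac{|T|}{2|\Omega|}.
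$$
By \eqref{eq:compare}, $|S^*(t)|\ge(\kappa/2)^q|N(y)|$ on $R$. Hence $|R|\ge c_1|N(y)|$, where $c_1>0$ does not depend on $\eps$.

By John's theorem we can choose $J$ with $q^{-1/2}\kappa\bar B\subset J^{-1}N(y)\subset\kappa\bar B$. Then $|J^{-1}R|\ge c_2>0$, again independently of $\eps$. For $t\in R$ we have $J^{-1}(S(t)-t)\subset J^{-1}\Delta(t)\subset\bar B$, so the first two assertions hold for every $t\in R$.

For $t,t'\in R$, both $S(t)$ and $S(t')$ contain $y+\frac\kappa2N(y)$, and so $|\ell_t-\ell_{t'}|\le h$ on this set. Therefore the vectors $h^{-1}J^T\nabla f(t)$, $t\in R$, form a set of diameter at most $2\sqrt q/\kappa^2$. Cover this set by balls of diameter $1/2$, in a number that depends only on $q$. One of the balls corresponds to a subset $R'\subset R$ with $|J^{-1}R'|\ge c$, where $c>0$ does not depend on $\eps$. Any $t\in R'$ satisfies the third assertion as well.
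\end{proof}

For a convex body $D\subset\R^k$ with $0\in\inte D$, let $\mathcal M(D)$ be the set of pencils $M:\R^k\to\Sym^q$ that are positive semidefinite on $D$ and have $M(0)=I$. This set is compact. So is the convex hull $\mathcal P(D)$ of the polynomials $\det M$, $M\in\mathcal M(D)$.

\begin{lemma}\label{lem:average}
We have $P_p\in\mathcal P(D_p)$ for $\mu$-almost every $p\in A$.
\end{lemma}

\begin{proof}
The interior of $D_p$ is an increasing union of polytopes $D^i\in\mathcal D$, and $\bigcap_i\mathcal P(D^i)=\mathcal P(D_p)$ by Carath\'eodory's theorem and compactness. It is therefore enough to fix $D\in\mathcal D$ and to show that $P_p\in\mathcal P(D)$ for almost every $p\in A_D$.

Suppose that this fails. All the polynomials in question take the value $1$ at the origin, and $\mathcal P(D)$ is an intersection of countably many half-spaces. Hence there are a linear functional $\Lambda$ on the polynomials of degree at most $q$ and a Borel set $A'\subset A_D$ such that
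$$
\Lambda\ge0\text{ on }\mathcal P(D),\qquad \Lambda(P_p)\le-1\quad\forall p\in A',\qquad \mu(A')>0 .
$$
Evaluations at points near $0$ span the dual space, so we can write $\Lambda(P)=\sum_ic_iP(x_i)$, a finite sum with $\pm x_i\in D$.

\emph{Rescaling.} Let $f(y)=\min\{z\,|\,(0,y,z)\in K\}$, so that $u_0$ is the conjugate of $f$. The set $\nabla u_0(A')$ has measure $\mu(A')>0$. Choose a compact subset $T$ of it, of positive measure, that consists of interior points of the domain of $f$ at which $f$ is differentiable. For $t\in T$ we have $\nabla f(t)\in A'$ and $\{f=\ell_t\}=\partial u_0(\nabla f(t))=\{t\}$. So Lemma~\ref{lem:selection} applies. Take $t,h,J$ for $\eps=1/\nu$, put $p_0=\nabla f(t)$, and make the affine changes of coordinates
$$
\tilde y=J^{-1}(y-Y_{p_0}(x)),\qquad \tilde z=\frac{z-\langle p_0,y\rangle+\alpha_{p_0}(x)}h,\qquad \tilde p=\frac{J^T(p-p_0)}h,
$$
leaving $x$ unchanged. Then $f$ is replaced by $\tilde f$, and $u_x$ is replaced by
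$$
u_x^\nu(\tilde p)=h^{-1}\bigl(u_x(p)-\alpha_{p_0}(x)-\langle p-p_0,Y_{p_0}(x)\rangle\bigr),
$$
which is nonnegative for $x\in D$. All the measures in \eqref{eq:density} are multiplied by $|\det J|^{-1}$, so \eqref{eq:density} holds with the same polynomials. We denote the new versions of $f,T,A'$ by $f^\nu,T^\nu,A^\nu$, put $G^\nu=\{f^\nu\le1\}$, and drop the tildes.

Since $f^\nu(0)=0$ and $G^\nu\subset\bar B$, convexity gives $f^\nu(y)\ge\|y\|$ outside $G^\nu$. Hence for $p\in B$ we have $\partial u_0^\nu(p)\subset G^\nu$ and $u_0^\nu(p)\le1$. At a point of $T^\nu$ the only subgradient of $f^\nu$ belongs to $A^\nu$. Lemma~\ref{lem:selection} now gives
\begin{equation}\label{eq:mass}
\MA(u_0^\nu)(B\setminus A^\nu)\le1/\nu,\qquad |G^\nu|\ge\MA(u_0^\nu)(\tfrac12\bar B)\ge c .
\end{equation}

\emph{The limit is affine in $x$.} As $0\in\inte D$, there is a constant $c_D$ such that every nonnegative concave function $g$ on $D$ satisfies $g\le c_Dg(0)$. In particular $0\le u_x^\nu\le c_D$ on $B$ for all $x\in D$.

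Let $\nu$ be so large that $\eta=(2/(c\nu))^{1/q}<1$. Take $p\in B$ and $y\in\partial u_0^\nu(p)$. The subset $(1-\eta)y+\eta G^\nu$ of $G^\nu$ has measure at least $2/\nu$, so it contains a point $t'\in T^\nu$. The concave function $\langle p,\cdot\rangle-f^\nu$ is at least $-2$ on $G^\nu$, and therefore
$$
\langle p,t'\rangle-f^\nu(t')\ge u_0^\nu(p)-3\eta .
$$
Let $p'=\nabla f^\nu(t')\in A^\nu$ and $\beta(x)=\langle p,Y_{p'}(x)\rangle-Z_{p'}(x)$. The function $u_x^\nu(p)-\beta(x)$ is nonnegative and concave on $D$, and is at most $3\eta$ at $x=0$. Thus $x\mapsto u_x^\nu(p)$ is within $3c_D\eta$ of an affine function on $D$.

Pass to a subsequence along which the bounded convex functions $u_x^\nu$ converge on $B$ for $k+1$ affinely independent points $x\in D$. Since $\eta\to0$, they then converge for every $x\in D$. The limit $v_x(p)$ is convex in $p\in B$ and affine in $x\in D$.

\emph{Two incompatible inequalities.} Choose a continuous $\phi:B\to[0,1]$ with compact support and $\phi=1$ on $\frac12\bar B$. By (M2) and \eqref{eq:mass},
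$$
\int_{A^\nu}\phi\,d\MA(u_0^\nu)\to\int\phi\,d\MA(v_0)\ge c .
$$
Fix $i$ and let $w^\nu=\frac12(u^\nu_{x_i}+u^\nu_{-x_i})$. Then $w^\nu\to v_0$ on $B$, and $\partial w^\nu=\partial u_0^\nu$ on $A^\nu$ by \eqref{eq:face}. Hence
$$
\int_{B\setminus A^\nu}\phi\,d\MA(w^\nu)=\int\phi\,d\MA(w^\nu)-\int_{A^\nu}\phi\,d\MA(u_0^\nu)\to0 .
$$
By (M3) we have $\MA(u^\nu_{x_i})\le2^q\MA(w^\nu)$, so the same is true with $u^\nu_{x_i}$ in place of $w^\nu$ on the left. Using (M2) and \eqref{eq:density} we obtain
\begin{equation}\label{eq:negative}
\sum_ic_i\int\phi\,d\MA(v_{x_i})=\lim_{\nu}\int_{A^\nu}\phi(p)\Lambda(P_p)\,d\MA(u_0^\nu)(p)\le-c .
\end{equation}

On the other hand, let $v_x^\delta=v_x*\psi_\delta+\delta\|\cdot\|^2$, where $\psi_\delta$ is a standard mollifier. For small $\delta$ this is defined on a fixed ball containing the support of $\phi$. At each point $p$, the Hessian $\nabla^2v_x^\delta(p)$ is affine in $x$ and positive definite on $D$. After a congruence it belongs to $\mathcal M(D)$. Thus $\sum_ic_i\det\nabla^2v^\delta_{x_i}(p)\ge0$. Multiplying by $\phi$, integrating and letting $\delta\to0$, we see from (M1) and (M2) that the left hand side of \eqref{eq:negative} is nonnegative. This is a contradiction.
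\end{proof}

We can now relate Hausdorff measure to rank. If the boundaries of the faces lie in a small set, then the faces must crowd together near their boundaries, and so $P_p$ must vanish there to a high order. Call a family of faces of a convex body in $\R^n$ \emph{negligible} if the union of their relative interiors is $\Ha^{n-1}$-null.

\begin{lemma}\label{lem:rank}
Let $K\subset\R^n$ be a convex body, where $n=k+q+1$, $k\ge1$ and $0\le m<q$. Let $E\subset\R^n$ satisfy $\Ha^{k+m}(E)=0$. Then every exposed $k$-dimensional face $F$ of $K$ outside a negligible family admits a pencil $M:\operatorname{aff}F\to\Sym^q$ that is positive definite on $\ri F$ and has rank at most $m$ at $\Ha^{k-1}$-almost every point of $E\cap\rbd F$.
\end{lemma}

\begin{proof}
Given an exposed $k$-dimensional face $F$, we can choose affine coordinates $(x,y,z)$ such that $\pi$ is injective on $F$, $0\in\pi(\ri F)$, and a functional whose set of maximisers is $F$ has a negative $z$-coefficient. These conditions are open, so the change of coordinates can be taken rational. In these coordinates $F=F_p$ for some $p\in A$. There are only countably many rational coordinate systems, so we may fix one of them.

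If $N\subset A$ is Borel and $\mu(N)=0$, then the faces $F_p$, $p\in N$, form a negligible family. Indeed, the set $\{(x,Y_p(x))\,|\,p\in N,\ x\in\inte D_p\}$ is analytic, hence measurable. It is null in $\R^{n-1}$ by \eqref{eq:density} and Fubini's theorem. Splitting $N$ into countably many parts, we may assume that the slopes of the supporting hyperplanes $z=\langle p,y\rangle-\alpha_p(x)$ are bounded. The union of the sets $\ri F_p$ is then a Lipschitz graph over this null set. So it suffices to find the pencil for $\mu$-almost every $p\in A$.

We may assume that $E$ is Borel. Put $s=q-m$. For a unit vector $\theta\in\R^k$ let $\sigma_p(\theta)=\max\{\sigma\,|\,\sigma\theta\in D_p\}$, let $\xi_p(\theta)$ be the point of $\rbd F_p$ above $\sigma_p(\theta)\theta$, and let
$$
Q_{p,\theta}(\tau)=P_p\bigl((\sigma_p(\theta)-\tau)\theta\bigr).
$$
For $0<c<1$, let $W_c$ be the Borel set of pairs $(p,\theta)$ such that $\xi_p(\theta)\in E$, $\sigma_p(\theta)\ge c$, the map $Y_p$ is $c^{-1}$-Lipschitz, and $Q_{p,\theta}(\tau)\ge c\tau^{s-1}$ for $0<\tau\le c$. We claim that $W_c$ is null for $\mu\times\Ha^{k-1}$. In the following estimates the implied constants depend only on $c$ and $n$.

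Let $V\subset\R^n$ be a ball of diameter $d\le c/2$. Fix $\theta$, and suppose that
$$
\omega=\{p\,|\,(p,\theta)\in W_c,\ \xi_p(\theta)\in V\}
$$
is nonempty. The numbers $\sigma_p(\theta)$, $p\in\omega$, differ by at most $d$. Put $x=(\inf_{p\in\omega}\sigma_p(\theta)-d)\theta$. For each $p\in\omega$ this point lies in $\inte D_p$ and corresponds to a value $\tau\in[d,2d]$. So $P_p(x)\ge cd^{s-1}$ on $\omega$, and the points $Y_p(x)$, $p\in\omega$, form a set of diameter at most $d+4d/c$. By \eqref{eq:density},
$$
\mu(\omega)=O(d^{\,q-s+1})=O(d^{\,m+1}).
$$
The directions $\theta$ for which $\omega\ne\emptyset$ form a set of diameter at most $2d/c$, and hence of measure $O(d^{\,k-1})$. Therefore the pairs in $W_c$ with $\xi_p(\theta)\in V$ have measure $O(d^{\,k+m})$. Summing over a cover of $E$ by balls proves the claim.

By Lemma~\ref{lem:average}, for almost every $p$ there are $M\in\mathcal M(D_p)$ and $\lambda>0$ with $0\le\lambda\det M\le P_p$ on $D_p$. The pencil $M$ is positive definite on $\inte D_p$, because $M(0)=I$. By the claim, for almost every $p$ and almost every $\theta$ with $\xi_p(\theta)\in E$, the pair $(p,\theta)$ lies in none of the sets $W_{1/2},W_{1/3},\dots$. The polynomial $Q_{p,\theta}$ is nonnegative for small $\tau>0$, so it must then vanish at $0$ to order at least $s$. Writing $\sigma=\sigma_p(\theta)$, we conclude that
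$$
\det\Bigl(\bigl(1-\tfrac\tau\sigma\bigr)M(\sigma\theta)+\tfrac\tau\sigma I\Bigr)=\det M((\sigma-\tau)\theta)=O(\tau^s)\qquad(\tau\downarrow0).
$$
Since $M(\sigma\theta)$ is symmetric, its kernel has dimension at least $s$. Thus $M\circ\pi$ is the required pencil on $F_p$.
\end{proof}

The last lemma provides the examples. It lists the faces of a real Siegel domain in the sense of \cite{Vinberg}. Let $L\subset\R^l$, $l\ge2$, be linearly isomorphic to the Lorentz cone $\{(\tau,v)\,|\,\|v\|\le\tau\}$. For each boundary ray $R$ of $L$, choose a linear functional $\ell_R$ that is nonnegative on $L$ and vanishes there exactly on $R$. Then $L=\bigcap_R\{\ell_R\ge0\}$.

\begin{lemma}\label{lem:siegel}
Let $Q:\R^e\to L$ be a homogeneous quadratic map that vanishes only at $0$, and let $W_R$ be the kernel of the positive semidefinite form $\ell_R\circ Q$. Then
$$
C=\{(\xi,w)\in\R^e\times\R^l\,|\,w-Q(\xi)\in L\}
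$$
is a closed convex set of dimension $e+l$. Its extreme points form the graph of $Q$. Its other proper faces are the solid paraboloids
\begin{equation}\label{eq:paraboloid}
\{(\xi,Q(\xi)+w)\,|\,\xi\in\xi_0+W_R,\ w\in R\},
\end{equation}
of dimension $\dim W_R+1$, where $\xi_0\in\R^e$ and $R$ is a boundary ray of $L$.
\end{lemma}

\begin{proof}
The set $C$ is defined by the convex inequalities $\ell_R(Q(\xi))\le\ell_R(w)$, and it lies in $\R^e\times L$. Its intersections with $\R^e\times\{0\}$ and $\R^e\times R$ are therefore faces. The first is the origin. The second is the set \eqref{eq:paraboloid} with $\xi_0=0$, which is the epigraph of a positive definite form on $W_R$. Every point $(0,w)$ with $w\in\partial L$ lies in the relative interior of one of these faces.

The map $(\xi,w)\mapsto(\xi+\xi_0,\,w+Q(\xi+\xi_0)-Q(\xi))$ is affine and preserves $w-Q(\xi)$, so it is an automorphism of $C$. These automorphisms carry the faces just found to the faces in the statement, and they carry the points $(0,w)$, $w\in\partial L$, to all the boundary points of $C$. Hence the list is complete.
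\end{proof}

Suppose that $[r,s,m]$ is admissible and $r,s\ge1$. For $\xi=(x,z)\in\R^r\times\R^m$ define $x^*z\in\R^s$ by $\langle x^*z,y\rangle=\langle z,xy\rangle$. Then $\|x^*z\|\le\|x\|\,\|z\|$, and
\begin{equation}\label{eq:square}
\|x\|^2\|y\|^2-2\langle x^*z,y\rangle+\|z\|^2=\|z-xy\|^2 .
\end{equation}
We apply Lemma~\ref{lem:siegel} in two ways. In both cases the extreme points form a smooth manifold of dimension $r+m$.

The set $C_1[r,s,m]$, of dimension $r+s+m+1$, is given by
$$
L=\{(\tau,v)\in\R\times\R^s\,|\,\|v\|\le\tau\},\qquad Q(x,z)=(\|x\|^2+\|z\|^2,\,2x^*z).
$$
The functionals $\ell_R$ are $\tau-\langle v,y\rangle$ with $\|y\|=1$. By \eqref{eq:square}, $W_R=\{(x,xy)\,|\,x\in\R^r\}$. So the pattern is $(r+1,\,r+s+m+1)$.

The set $C_2[r,s,m]$, of dimension $r+s+m+2$, is given by
$$
L=\{(\alpha,v,\beta)\,|\,\alpha,\beta\ge0,\ \|v\|^2\le\alpha\beta\},\qquad Q(x,z)=(\|x\|^2,\,x^*z,\,\|z\|^2).
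$$
The ray through $(1,y,\|y\|^2)$, $y\in\R^s$, has $\ell_R=\alpha\|y\|^2-2\langle v,y\rangle+\beta$, and by \eqref{eq:square} it gives faces of dimension $r+1$. The only other boundary ray passes through $(0,0,1)$. It has $\ell_R=\alpha$ and gives faces of dimension $m+1$, whose union has dimension $r+m+1$.

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Let $E=\bigcup_{d\le j}U_d(C)$ and $q=s+m$. As $k+m<n-1$, the set $E$ is $\Ha^{n-1}$-null. Every $k$-dimensional face has a nonempty relative boundary, since $C$ contains no lines, and this boundary lies in $E$. Every boundary point of $C$ belongs to a proper exposed face. The hypotheses therefore imply that almost every boundary point lies in the relative interior of an exposed $k$-dimensional face.

Take a closed ball $V$ centred at the origin, and consider the exposed $k$-dimensional faces $F$ of $C$ whose relative boundary meets $\inte V$. If $V$ is large enough, the sets $F\cap V$ form a family of exposed $k$-dimensional faces of the convex body $C\cap V$ that is not negligible. By Lemma~\ref{lem:rank}, one of them carries a pencil of size $q$ that is positive definite on its relative interior and has rank at most $m$ almost everywhere on $\rbd F\cap\inte V$. Rank is lower semicontinuous, so the bound holds on the whole of this nonempty relatively open subset of $\rbd(F\cap V)$. Each point of this subset lies in a face of $F\cap V$ of dimension at most $j$. By Lemma~\ref{lem:formula}, $[k-j-1,s,m]$ is admissible.
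\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Let $q=n-k-1$.

(i) If $q=0$, then $n-2-a=k-1$, and $\ext C$ contains the relative boundary of a $k$-dimensional face. If $q\ge1$, then $a<q$, because $k\ge2$. Put $s=a+1$ and $m=q-s$, so that $k+m=n-2-a$. If $\Ha^{k+m}(\ext C)$ were zero, then Theorem~\ref{thm:obstruction} with $j=0$ would show that $[k-1,a+1,q-a-1]$ is admissible. This contradicts the definition of $a$.

The inequalities $a\le a'\le a+1$ and $b\le a'$ follow from the monotonicity of admissibility. If $[k-1,s,m]$ is admissible, then so is $[k,s,m+s]$, by means of the map $((x,t),y)\mapsto(xy,ty)$. Taking $s=\lceil a/2\rceil$ and $m=q-a$ gives $b\ge\lceil a/2\rceil$.

If $a'=0$ in (ii), or $b=0$ in (iii), we take the Minkowski sum of a $k$-dimensional and an $n$-dimensional ball. It has pattern $(k,n)$ by \cite{RSY}, and its extreme points contain a relatively open part of its boundary. We now assume that the number in question is positive.

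(ii) The set $C_1[k-1,a',n-k-a']$ has pattern $(k,n)$, and its extreme points have dimension $n-1-a'$.

(iii) Let $K$ be the intersection of $C_1[k,b,n-k-b]$ with the hyperplane $\tau=1$. This hyperplane meets the interior, so $\dim K=n$. On $K$ we have $\|\xi\|\le1$ and $\|v\|\le1$, so $K$ is compact. Its faces are the nonempty intersections of the faces of $C_1$ with the hyperplane. The intersection with the paraboloid \eqref{eq:paraboloid} is mapped bijectively by the projection $(\xi,w)\mapsto\xi$ onto
$$
\{\xi\in\xi_0+W_R\,|\,\|\xi\|\le1\}.
$$
This set is a $k$-dimensional ball (for instance when $\xi_0=0$), or a single unit vector, or empty. Hence $K$ has pattern $(k,n)$, and $\ext K=\{(\xi,Q(\xi))\,|\,\|\xi\|=1\}$ is a smooth sphere of dimension $n-b-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
Since $s+1\le r+m+1<n-1$, (b) implies (c). Theorem~\ref{thm:obstruction} with $j=0$ and $k=r+1$ shows that (c) implies (a).

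Assume (a), and let $C=C_2[r,s,m]$. For $w=(\alpha,v,\beta)$ put $\tau(w)=\alpha+\beta$, and consider the projective map $\Phi(\xi,w)=(\xi,w)/(1+\tau(w))$. It is a diffeomorphism of $\{\tau>-1\}$ onto $\{\tau<1\}$ that preserves segments. On $C$ we have $w\in L$ and $\|\xi\|^2\le\tau(w)$, and $C$ contains $\{0\}\times L$. Hence the closure of $\Phi(C)$ is the compact convex set
$$
K=\Phi(C)\cup G,\qquad G=\{0\}\times\{w\in L\,|\,\tau(w)=1\}.
$$
The set $G$ is an $(s+1)$-dimensional ellipsoid and a face of $K$. The faces of $K$ that are not contained in $G$ are the closures of the images of the faces of $C$. For the paraboloid \eqref{eq:paraboloid}, taking the closure adds only the point of $G$ on $\{0\}\times R$.

Thus $\ext K$ is the union of a manifold of dimension $r+m$ and a sphere of dimension $s\le m$. The other proper faces are $G$, a family of $(m+1)$-dimensional faces whose union has dimension $r+m+1$, and faces of dimension $r+1$, which cover the rest of the boundary. This gives (b).
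\end{proof}

\section{Convex sets with few extreme points}

The fractal examples of \cite{RSY} show that $\dim_H\ext C$ need not be an integer. Our results show that no such construction can cross the integer thresholds set by Hurwitz's formulas. We record some cases in which these thresholds are explicit. Let $e(k,n)$ be the infimum of $\dim_H\ext K$ over all \emph{compact} convex sets $K$ with pattern $(k,n)$. We first return to the $3\times3$ matrices.

\begin{corollary}
If $r\in\{1,2,4,8\}$, then $e(r+1,3r+2)=2r$. For every other positive integer $r$ we have $e(r+1,3r+2)\ge2r+1$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:bounds}(i) gives the lower bound $3r-a(r,2r)$. Here $a(r,2r)\le r$, with equality if and only if $\rho(r)=r$, that is, $r\in\{1,2,4,8\}$. For these values Theorem~\ref{thm:equivalence} with $r=s=m$ provides the example.
\end{proof}

The whole Hurwitz--Radon function can be read off from convex sets in the same way.

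\begin{corollary}\label{cor:radon}
Let $k\ge2$ and $n>2k$. A closed convex set $C$ with pattern $(k,n)$ and $\dim_H\ext C<2k-1$ exists if and only if $n\le2k+\rho(k-1)$.
\end{corollary}

\begin{proof}
If such a set exists, then Theorem~\ref{thm:obstruction} with $j=0$ and $m=k-1$ shows that $[k-1,n-2k,k-1]$ is admissible. This means that $n-2k\le\rho(k-1)$. Conversely, $C_2[k-1,n-2k,k-1]$ has pattern $(k,n)$, and its extreme points have dimension $2k-2$.
\end{proof}

\begin{corollary}\label{cor:values}
The following hold.
\begin{enumerate}
\item[(i)] If $2\le k\le\rho(m)$, then $e(k,k+2m)=k+m-1$.
\item[(ii)] If $2\le s\le\rho(k)$, then $e(k,2k+s)=2k-1$. In particular, $e(k,2k+8)=2k-1$ when $k\equiv0\pmod 8$.
\item[(iii)] If $k\equiv2\pmod8$, then $e(k,2k+8)\ge2k+2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $a(k-1,2m-1)\le m-1$ and $a(k,2m)=m$, so the bounds in parts (i) and (iii) of Theorem~\ref{thm:bounds} coincide.

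In (ii) we have $a(k,k+s)\ge s$, which gives the upper bound. Also $k$ is even, so $\rho(k-1)=1<s$, and Corollary~\ref{cor:radon} gives the lower bound.

If (iii) failed, then $[k-1,5,k+2]$ would be admissible by Theorem~\ref{thm:obstruction}. The Hopf--Stiefel theorem \cite[Chapter~12]{Shapiro} states that for an admissible triple $[r,s,m]$, the number $\binom mi$ is even whenever $m-r<i<s$. But $\binom{k+2}4$ is odd.
\end{proof}

Theorem~\ref{thm:obstruction} also restricts longer patterns. Suppose that $j<k<l$ are consecutive facial dimensions of $C$, where $j=0$ is allowed and $k-j\ge2$. The proof of Theorem~\ref{thm:bounds}(i), with Theorem~\ref{thm:obstruction} applied to an $l$-dimensional face, gives
$$
\dim_H\bigcup_{d\le j}U_d(C)\ge l-2-a(k-j-1,\,l-k-1).
$$

Some questions remain open. For fixed $r\ge1$ the sequence $a(r,l)$ increases in steps of $0$ or $1$, and it differs from $l/2$ by a bounded amount, by the Hurwitz--Radon theorem. So for each $k\ge2$ we have $a'=a+1$ in Theorem~\ref{thm:bounds} for a set of $n$ of density $1/2$, and for these $n$ the least dimension among closed convex sets is exactly $n-2-a$. We have not closed the gap of one for all the remaining $n$. For compact sets the general gap is wider: the largest codimension of the extreme points in the boundary lies between $b\ge\lceil a/2\rceil$ and $a+1$. It would be interesting to know whether compactness brings further obstructions of a topological nature, and whether $e(k,n)$ is always an integer.

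\end{document}
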